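# On Error Propagation in ICA Algorithms With Symmetric Orthogonalization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Parallel independent component analysis (ICA) algorithms are preferred to deflation because they are believed not to accumulate errors. Their global analysis, however, has been confined to noiseless square mixtures, where there is no error to accumulate. This article analyzes the multiuser kurtosis objective for an arbitrary mixing matrix, arbitrary Gaussian noise and any number of excess sources. The source kurtoses have a common sign and bounded ratios. Let $d$ be the number of eigenvalues of the Wiener error covariance above a threshold that depends only on the kurtosis ratio. We show that every local maximum recovers all but $O(d^5)$ sources with nearly the Wiener mean square error, regardless of the total number of sources. Gradient ascent with symmetric orthogonalization attains this guarantee from almost every starting point. For square mixtures with equal kurtoses, a signal-to-noise ratio of 20 dB in the weakest direction makes every local maximum global, in every dimension. A global guarantee for finite-length blind equalization also follows. Finally, we show that deflation can lose every source while $d$ stays bounded, and that $O(d^5)$ cannot be replaced by $O(d)$.

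*Index Terms*—Blind equalization, error propagation, global convergence, independent component analysis (ICA), symmetric orthogonalization, Wiener receiver.

## I. INTRODUCTION

Kurtosis maximization after whitening is a standard approach to blind source separation. It is implemented in two ways.

- *Deflation* extracts one output at a time and keeps it uncorrelated with the earlier outputs [1], [2]. An imperfect output distorts the constraint for all later ones.
- *Parallel algorithms* update all outputs together and return to the unitary group by symmetric orthogonalization [3], [4]. Their expected advantage is that errors do not grow with the number of sources.

This expectation motivated Erdogan's analysis [4]. It characterizes the stationary points of the parallel algorithms, proves monotonicity, and classifies a family of Householder critical points. Local convergence had been studied in [3]. For the real objective with equal kurtoses, Zhai *et al.* [5] conjectured that every local maximum is global. This was proved by Boumal [6] and, independently, by Jin [7].

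These descriptions of the kurtosis landscape assume that the whitened mixing matrix is exactly unitary. Any noise, or a single extra source, violates this assumption. A direct perturbation argument gives no uniform guarantee, because the escape curvature at some saddle points tends to zero with the dimension [7].

The one-unit problem is better understood outside the ideal model. Its stationary points were characterized in [8]. Good constant modulus optima exist near good Wiener receivers [9], [10], but finite equalizers also have bad optima [11]. Qu *et al.* [12] obtained a global one-unit result for incoherent tight frames of small redundancy. Quasi-whitening [13], [14] removes the effect of Gaussian noise, but it changes the algorithm and requires at least as many sensors as sources. To our knowledge, no earlier result controls all local maxima of the parallel objective under noise or excess sources, uniformly in the dimension.

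In this article, we prove such a result for every mixing matrix. The number of sources that a local maximum can lose is bounded in terms of one quantity: the number of directions in which the nonblind Wiener receiver itself performs poorly.

The main difficulty is that a large, completely unseparated group of sources may contribute only a constant to the objective. Additive error estimates cannot detect such a group. We detect it through a fractional power of the Lagrange multiplier matrix introduced in [4]. The rank-two test direction (5) and the noiseless form of Lemma 1 appear in [7].

Section II describes the setup. Section III gives the basic properties of stable points, and Section IV proves the main theorem. Section V treats special cases. Section VI shows how errors can propagate, and Section VII concludes.

## II. ICA SETUP

We use the following model, with exact statistics.

- The mixtures are $\mathbf y=H\mathbf s+\mathbf w$. The $n$ complex sources are independent, with zero mean and unit variance. The noise $\mathbf w$ is zero-mean Gaussian, is independent of $\mathbf s$, and has arbitrary covariance.

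- The source kurtoses $\mathcal K(s_j)$ are nonzero and have a common sign. After scaling the objective, their magnitudes satisfy $1\le\kappa_j\le\rho$.

- Whitening produces $\mathbf x=W_{\rm pre}^T\mathbf y\in\mathbb C^p$ with identity covariance, where $p\le n$. The effective channel $C=W_{\rm pre}^TH$ satisfies $\|C\|\le1$. Every such $C$ occurs: take $H=C$ and noise covariance $I-CC^H$.

- The Wiener estimate of $\mathbf s$ from $\mathbf x$ has error covariance
$$E=I-C^HC,\qquad 0\preceq E\preceq I.$$
We put $\varepsilon_j=\|Ee_j\|$, where $e_j$ is a standard basis vector.

- The outputs are $\mathbf z=U\mathbf x$ with $U$ unitary. The overall map is $\Psi=UC$, and we put $P_{ij}=|\Psi_{ij}|^2$. The best scaled output estimates $s_j$ with mean square error
$$\operatorname{mse}_j=1-\max_iP_{ij}\ \ge\ E_{jj}.$$

- By additivity of cumulants, the objective $\sum_i|\mathcal K(z_i)|$ equals
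$$\mathcal J(U)=\sum_{i,j}\kappa_j|\Psi_{ij}|^4 .$$
We define
$$a_{ij}=\kappa_jP_{ij},\qquad M_{ij}=a_{ij}\Psi_{ij},\qquad S=M\Psi^H,$$
$$r_i=\sum_ja_{ij}P_{ij}=S_{ii},\qquad c_j=\sum_ia_{ij}P_{ij}.$$

- The parallel algorithm is
$$U^+=\mathcal M(\gamma U+MC^H),\tag{1}$$
where $\mathcal M$ returns the unitary polar factor. The case $\gamma>0$ is gradient ascent with a constant step, and $\gamma=0$ is the fixed point algorithm [4].

Here $\|\cdot\|$ is the Euclidean or spectral norm. We often use the fact that the spectral norm is at most the largest absolute row or column sum. Since all rows and columns of $\Psi$ have norm at most one, this gives $\|M\|\le\rho$.

## III. STABLE POINTS OF THE SYMMETRIC ALGORITHM

For skew-Hermitian $A$, the derivative of $\mathcal J(e^{tA}U)$ at $t=0$ is $4\Re\operatorname{Tr}(AS^H)$. Thus $U$ is critical exactly when $S=S^H$. At a critical point,
$$\mathcal J(e^{tA}U)=\mathcal J(U)+2t^2Q(A)+O(t^3),$$
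where, with $\Delta=A\Psi$,
$$Q(A)=\sum_{i,j}\kappa_j\big[P_{ij}|\Delta_{ij}|^2+2(\Re\{\bar\Psi_{ij}\Delta_{ij}\})^2\big]-\operatorname{Tr}(A^HSA).\tag{2}$$

We call a critical point *stable* if $Q(A)\le0$ for all skew-Hermitian $A$. Every local maximum is stable. At a stable point,
$$3\sum_{i,j}\kappa_j\big(\Re\{\bar\Psi_{ij}(A\Psi)_{ij}\}\big)^2\le\operatorname{Tr}(A^HSA).\tag{3}$$
Taking $A=\sqrt{-1}\,vv^H$ for arbitrary $v$ gives
$$S\succeq0.\tag{4}$$

Standard arguments connect stable points with the algorithm.

*Theorem 1:* If $\gamma\ge6\rho$, then (1) converges to a stable point from almost every initial unitary matrix. For every $\gamma\ge0$, a stationary point with $\gamma I+S\succ0$ is either stable, or the Jacobian of (1) there has an eigenvalue larger than one.

*Proof:* See Appendix I. ■

For a vector $\psi$ with $\psi_i\ne0$, let $\chi=\psi_i/|\psi_i|$ and define the skew-Hermitian matrix
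$$B=\chi e_i\psi^H-\bar\chi\psi e_i^H.\tag{5}$$
Multiplying out $BB^H$ shows that, for Hermitian $X$,
$$\operatorname{Tr}(B^HXB)=\|\psi\|^2X_{ii}+\psi^HX\psi-2\Re\{\bar\psi_i(X\psi)_i\}.\tag{6}$$
If $\psi=\Psi e_j$, we also have
$$\Psi^H\psi=e_j-Ee_j,\qquad S\psi=M(e_j-Ee_j).\tag{7}$$

*Lemma 1:* At a stable point, with $a_i^*=\max_l a_{il}$,
$$(1-P_{ij})^2(3a_{ij}-r_i-c_j)\le\big(\rho+6a_i^*\sqrt{1-P_{ij}}\big)\varepsilon_j\le7\rho\varepsilon_j .$$

*Proof:* Write $P=P_{ij}$, $a=a_{ij}$ and $t=r_i+c_j-2aP\ge0$. We may assume $P>0$. Use (5) with $\psi=\Psi e_j$. Since $\|\psi-2\psi_ie_i\|\le1$, (6) and (7) give
$$\operatorname{Tr}(B^HSB)\le t+\rho\varepsilon_j.$$

Let $\Delta=\chi e_ie_j^H-\bar\chi\psi e_i^H\Psi$. Its $(i,j)$ entry is $\chi(1-P)$. Its other entries in row $i$ and column $j$ are $-\sqrt P$ times those of $\Psi$. With $\Delta$ in place of $A\Psi$, the left side of (3) is therefore at least $3a(1-P)^2+3Pt$.

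The matrix $B\Psi$ differs from $\Delta$ only in row $i$, by a vector of norm $\varepsilon_j$. That row of $\Delta$ has norm at most $\sqrt{1-P}$. Replacing $\Delta$ by $B\Psi$ thus lowers the left side by at most $6a_i^*\sqrt{1-P}\,\varepsilon_j$. Hence
$$3a(1-P)^2\le(1-3P)t+\big(\rho+6a_i^*\sqrt{1-P}\big)\varepsilon_j.$$
Finally, $(1-3P)t\le(1-P)^2(r_i+c_j)$. ■

The next lemma shows that an output close to a source is automatically close to the Wiener performance.

*Lemma 2:* At a stable point, suppose $P_{ij}\ge1-t$ with $0\le t<1$, and put $b=\Psi e_j-\Psi_{ij}e_i$. Let $f$ be $\Psi^He_i$ with its $j$th entry set to zero. Then $1-P_{ij}=E_{jj}+\|b\|^2$, and
$$\sqrt{P_{ij}}\,\|f\|\le\|b\|+\varepsilon_j,\qquad \big[(1-t)^2-2\rho t\big]\|b\|\le\rho(1+t)\varepsilon_j .$$

*Proof:* The identity follows from $\|\Psi e_j\|^2=1-E_{jj}$. For the first inequality, delete coordinate $j$ from
$$e_j-Ee_j=\Psi^Hb+\Psi_{ij}\Psi^He_i.$$
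For the second, (4) gives
$$0\le b^HSb=b^HS\Psi e_j-\Psi_{ij}b^HSe_i.$$
By (7), the first term on the right has modulus at most $\rho t\|b\|^2+\rho\varepsilon_j\|b\|$. Since $S=\Psi M^H$, we have $Se_i=\bar M_{ij}\Psi e_j+\Psi g$ with $\|g\|\le\rho t\|f\|$. Therefore
$$\kappa_jP_{ij}^2\|b\|^2\le\rho t\|b\|^2+\rho\varepsilon_j\|b\|+\rho t\|b\|(\|b\|+\varepsilon_j),$$
which proves the claim. ■

*Lemma 3:* Let $p=n$ and $\|E\|\le0.01$. There is at most one stable point such that, for all $j$, we have $\Psi_{jj}>0$ and the vector $b_j=\Psi e_j-\Psi_{jj}e_j$ has norm at most $\zeta=1/(50\rho)$.

*Proof:* At such a point, $\Psi_{jj}^2=1-E_{jj}-\|b_j\|^2\ge0.98$, and the off-diagonal part of $M$ has norm at most $0.02$. Thus $\sigma_{\min}(MC^H)\ge0.9$. Since $MC^H=SU$, (4) gives $U=\mathcal M(MC^H)$.

Let primes refer to a second such point. The formula for $\Psi_{jj}^2$ gives
$$|\Psi_{jj}-\Psi'_{jj}|\le1.02\,\zeta\|b_j-b_j'\|.$$
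The map $z\mapsto|z|^2z$ is $3R^2$-Lipschitz on $|z|\le R$. Using $R=1$ on the diagonal and $R=\zeta$ elsewhere, we obtain $\|M-M'\|_F\le0.07\|U-U'\|_F$. For nonsingular square matrices [15],
$$\|\mathcal M(X)-\mathcal M(X')\|_F\le\frac{2\|X-X'\|_F}{\sigma_{\min}(X)+\sigma_{\min}(X')}.$$
Hence $\|U-U'\|_F\le(0.07/0.9)\|U-U'\|_F$, so $U=U'$. ■

## IV. A DIMENSION-FREE BOUND ON ERROR PROPAGATION

*Theorem 2:* For every $\rho\ge1$ there are constants $\delta>0$ and $K<\infty$ with the following property. Consider any mixture as in Section II, and let $d$ be the number of eigenvalues of $E$ larger than $\delta$.

(a) At every stable point, all but at most $Kd^5$ sources satisfy
$$\operatorname{mse}_j\le\min\big\{0.01,\ E_{jj}+4\rho^2(E^2)_{jj}\big\}.\tag{8}$$
These sources appear at distinct outputs, and
$$\sum_{j=1}^n\operatorname{mse}_j\le\operatorname{Tr}E+4\rho^2\operatorname{Tr}E^2+Kd^5.$$

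(b) If $d=0$, the stable point is unique up to the order and phases of the outputs. In particular, every local maximum is global.

The constants do not depend on $p$, $n$, the channel or the noise. Since $E^2\preceq E$, each source in (8) is within a factor $1+4\rho^2$ of its own Wiener error.

Throughout this section we fix a stable point. We choose $\tau>0$ sufficiently small in terms of $\rho$, and set
$$\delta=\tau^3/60,\qquad\beta=4/5.$$
The symbol $O(d)$ denotes a quantity bounded by $d$ times a constant depending only on $\rho$ and $\tau$. The symbol $o(1)$ denotes a quantity bounded in modulus by a function of $\rho$ and $\tau$ alone that tends to zero with $\tau$.

We use the following counting fact twice.

(F) If $0\preceq X\preceq I$ has at most $m$ eigenvalues above $t>0$, then at most $m/t$ of its diagonal entries exceed $2t$.

Indeed, $X\preceq tI+\Pi$ for an orthogonal projector $\Pi$ of trace at most $m$.

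### A. Entries of Intermediate Size

Call an entry *large* if $a_{ij}>\rho\tau$, and *dominant* if $P_{ij}\ge1-\tau$. A large entry that is not dominant is *intermediate*. Large entries have $P_{ij}>\tau$. Hence a dominant entry is the only large entry in its row and in its column.

*Lemma 4:* There are $O(d)$ intermediate entries.

*Proof:* Let $\mathcal I$ be the set of these entries. Consider a row $i$ that meets $\mathcal I$. Let $m_i$ and $r_i'$ be the sums of $P_{ij}$ and of $a_{ij}P_{ij}$ over its intermediate entries. Then
$$r_i\le r_i'+\rho\tau(1-m_i),\qquad\rho\tau m_i\le r_i',$$
so $m_ir_i\le r_i'$. The same argument applies to columns. Therefore
$$\sum_{\mathcal I}P_{ij}(r_i+c_j)\le2\sum_{\mathcal I}P_{ij}a_{ij}.$$

On $\mathcal I$, Lemma 1 gives $3a_{ij}-r_i-c_j\le7\rho\tau^{-2}\varepsilon_j$. Applying (F) to $E^2$ shows that $\varepsilon_j\le2\delta$ for all but $O(d)$ columns. With $m=\sum_{\mathcal I}P_{ij}$, we obtain
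$$\rho\tau m\le\sum_{\mathcal I}P_{ij}a_{ij}\le7\rho\tau^{-2}\big(2\delta m+O(d)\big)\le\tfrac12\rho\tau m+O(d).$$
Thus $|\mathcal I|\le m/\tau=O(d)$. ■

### B. Diffuse Outputs

Reorder the outputs and sources so that the dominant entries are $(j,j)$ for $j\in\mathcal A$. Let $\mathcal B$ be the set of remaining columns, and put $k=|\mathcal B|$. Our task is to bound $k$.

Let $\mathcal D$ be the set of rows with no large entry. The matrix $E$ has eigenvalue one with multiplicity at least $n-p$, so $n-p\le d$. Lemma 4 then gives
$$k-O(d)\le|\mathcal D|\le k.\tag{9}$$
Write $\Phi=\Psi_{\mathcal{DB}}$, with columns $\phi_j$. A colon in a subscript stands for all indices.

The $(\mathcal D,\mathcal A)$ block of the identity $\Psi M^H=M\Psi^H$ yields
$$\Psi_{\mathcal{DA}}=\Phi N+Z,\qquad N=-M_{\mathcal{AB}}^HM_{\mathcal{AA}}^{-H},\qquad Z=M_{\mathcal D:}\Psi_{\mathcal A:}^HM_{\mathcal{AA}}^{-H}.\tag{10}$$
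The inverse exists by the next lemma. Let $[X]$ denote the largest row or column sum of the numbers $|X_{ij}|^\beta$. This functional is subadditive and submultiplicative. The absolute row and column sums of $X$, and hence $\|X\|$, are at most $[X]^{1/\beta}$.

*Lemma 5:* We have $\|M_{\mathcal{AA}}^{-1}\|\le2$, $[N]=o(1)$ and $\|M_{\mathcal D:}\|=o(1)$. Moreover, $\|\phi_j\|^2=1-o(1)$ for all but $O(d)$ indices $j\in\mathcal B$.

*Proof:* Every nondominant entry in the rows $\mathcal A\cup\mathcal D$ has $P_{ij}\le\rho\tau$. For such an entry,
$$|M_{ij}|^\beta\le\rho P_{ij}^{6/5}\le\rho(\rho\tau)^{1/5}P_{ij}.$$
Thus $[M_{\mathcal D:}]=o(1)$, and the same holds for the off-diagonal part of $M_{\mathcal A:}$. Also, $|M_{jj}|\ge(1-\tau)^{3/2}$ for $j\in\mathcal A$. The Neumann series gives $[M_{\mathcal{AA}}^{-1}]\le1+o(1)$, and the first three claims follow. By (10), $\|\Psi_{\mathcal{DA}}\|=o(1)$.

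The matrix $I-\Psi\Psi^H$ has at most $d$ eigenvalues above $\delta$. By interlacing, so does each of its principal submatrices. Consequently,
$$I-\Phi\Phi^H=(I-\Psi\Psi^H)_{\mathcal{DD}}+\Psi_{\mathcal{DA}}\Psi_{\mathcal{DA}}^H$$
has at most $d$ eigenvalues above some $\delta'=o(1)$ with $\delta'\ge\delta$. By (9), $I-\Phi^H\Phi$ has $O(d)$ such eigenvalues. Now apply (F). ■

We call the columns covered by the last claim *good*.

### C. A Fractional Trace Inequality

Put $S_0=S_{\mathcal{DD}}\succeq0$, and define
$$\Sigma=\operatorname{Tr}S_0^\beta,\qquad u_i=(S_0^\beta)_{ii},\qquad v_j=\phi_j^HS_0^\beta\phi_j .$$
Then $\sum_iu_i=\Sigma$ and $\sum_jv_j\le\Sigma$. We first bound the entries of $\Phi$ through the spectrum of $S_0$.

*Lemma 6:* There are nonnegative numbers $\xi_i$ for $i\in\mathcal D$, and $\eta_j$ for $j\in\mathcal B$, such that $a_{ij}\le\xi_i+\eta_j$ on $\mathcal D\times\mathcal B$ and
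$$\Gamma:=\sum_i\xi_i^\beta+\sum_j\eta_j^\beta\le0.96\,\Sigma+O(d).$$

*Proof:* Fix $i\in\mathcal D$ and a good column $j$ with $P_{ij}>0$. Form $B$ from (5) with $\psi=\phi_j$. Restrict (3) to matrices $A$ supported on $\mathcal D\times\mathcal D$, and keep only the $(i,j)$ term. Since $\operatorname{Tr}(B^HA)=2\Re\{\bar\chi e_i^HA\phi_j\}$, we get
$$\tfrac34a_{ij}\big(\operatorname{Tr}B^HA\big)^2\le\operatorname{Tr}(A^HS_0A).\tag{11}$$

Express $B$ in an orthonormal eigenbasis of $S_0$, with eigenvalues $\lambda_l$, and set $\pi_{lm}=|B_{lm}|^2/2$. By (6) with $X=I$, the total weight is
$$\pi=\sum_{l,m}\pi_{lm}=\|\phi_j\|^2-P_{ij}=1-o(1).$$
For $t>0$, define in the same basis
$$A_{lm}=\frac{B_{lm}}{\lambda_l+\lambda_m+t},\qquad h=\sum_{l,m}\frac{\pi_{lm}}{\lambda_l+\lambda_m+t}.$$
This $A$ is skew-Hermitian, with $\operatorname{Tr}(B^HA)=2h$ and $\operatorname{Tr}(A^HS_0A)\le h$. Hence (11) gives $3a_{ij}\pi\le\pi/h$.

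The ratio $\pi/h$ is a weighted harmonic mean of the numbers $\lambda_l+\lambda_m+t$. It is at most their power mean of order $\beta$. Letting $t\to0$, we obtain
$$(3a_{ij})^\beta\pi^{1+\beta}\le\sum_{l,m}\pi_{lm}(\lambda_l^\beta+\lambda_m^\beta)=\operatorname{Tr}(B^HS_0^\beta B)\le\big(1+\sqrt{P_{ij}}\big)(u_i+v_j).$$
The last step uses (6) and $2|e_i^HS_0^\beta\phi_j|\le u_i+v_j$. By convexity of $x^{1/\beta}$,
$$a_{ij}\le\theta\big(u_i^{1/\beta}+v_j^{1/\beta}\big),\qquad\theta=(1+o(1))\,\frac{2^{1/\beta-1}}3,$$
with the same $\theta$ for all these entries.

Take $\xi_i=\theta u_i^{1/\beta}$. Take $\eta_j=\theta v_j^{1/\beta}$ for good columns and $\eta_j=1$ for the others. Then $\Gamma\le2\theta^\beta\Sigma+O(d)$. Finally, $2\theta^\beta=(1+o(1))\,4\cdot6^{-4/5}$, and $4\cdot6^{-4/5}<0.955$. ■

We next bound the spectrum through the entries.

*Lemma 7:* $\Sigma\le(1+o(1))\Gamma$.

*Proof:* Let $\nu(X)$ be the sum of the $\beta$th powers of the singular values of $X$. For $0<\beta\le1$, we have $\nu(X+X')\le\nu(X)+\nu(X')$ [16].

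Suppose $|X_{ij}|\le F_{ij}+F'_{ij}$ with nonnegative $F$ and $F'$. Split $X$ into two matrices dominated entrywise by $F$ and $F'$. Writing the first as the sum of its rows and the second as the sum of its columns gives
$$\nu(X)\le\sum_i\|F_{i:}\|^\beta+\sum_j\|F'_{:j}\|^\beta.\tag{12}$$

Since $S_0=M_{\mathcal D:}\Psi_{\mathcal D:}^H$ and $\|\Psi\|\le1$,
$$\Sigma\le\nu(M_{\mathcal{DB}})+\nu(M_{\mathcal{DA}}).$$
On $\mathcal D\times\mathcal B$ we have $|M_{ij}|\le(\xi_i+\eta_j)|\Phi_{ij}|$. Thus (12) gives $\nu(M_{\mathcal{DB}})\le\Gamma$.

For the other block, put $Y=\Phi N$ and $\eta_l'=\sum_j|N_{jl}|\eta_j$. By Lemma 5, $\|Y\|=o(1)$ and $\sum_l(\eta_l')^\beta\le\sum_j\eta_j^\beta$. The absolute column sums of $N$ are at most one, so the Cauchy–Schwarz inequality gives
$$|Y_{il}|^2\le\sum_j|N_{jl}|P_{ij}\le\xi_i+\eta_l'.$$
It follows from (10) that, for $i\in\mathcal D$ and $l\in\mathcal A$,
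$$|M_{il}|\le4\rho\big[(\xi_i+\eta_l')|Y_{il}|+|Z_{il}|^3\big].$$
Applying (12) again,
$$\nu(M_{\mathcal{DA}})\le o(1)\Gamma+(4\rho)^\beta\sum_i\|Z_{i:}\|^{3\beta}.$$
Now $\|Z_{i:}\|^2\le4\|M_{i:}\|^2\le4\rho\tau r_i\le1$, and $3\beta\ge2$. The last sum is therefore at most $4\rho\tau\operatorname{Tr}S_0$. Since $\|S_0\|\le\|M_{\mathcal D:}\|\le1$, we have $\operatorname{Tr}S_0\le\Sigma$. Altogether, $\Sigma\le(1+o(1))\Gamma+o(1)\Sigma$. ■

### D. Proof of Theorem 2

For small $\tau$, Lemmas 6 and 7 give $\Gamma\le0.97\,\Gamma+O(d)$. Hence $\Gamma=O(d)$.

Suppose $k\ge1$. At most $\Gamma(8k)^\beta$ of the numbers $\xi_i$ and $\eta_j$ exceed $1/(8k)$. Each corresponding row or column contributes at most one to $\|\Phi\|_F^2$. There are at most $k^2$ other entries, and each has $P_{ij}\le1/(4k)$. On the other hand, every good column has squared norm at least $1/2$. Thus
$$\frac k2-O(d)\le\|\Phi\|_F^2\le\Gamma(8k)^{4/5}+\frac k4.$$
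This gives $k\le O(d)\,k^{4/5}$, that is, $k\le Kd^5$. In particular, $d=0$ forces $k=0$.

For $j\in\mathcal A$, we have $\operatorname{mse}_j\le\tau\le0.01$. Lemma 2 with $t=\tau$ gives $\|b\|\le2\rho\varepsilon_j$, which proves (8). Every other source has error at most one. This proves (a).

If $d=0$, then $p=n$ and every source is dominant at some output. After permuting the outputs and adjusting their phases, every stable point satisfies the hypotheses of Lemma 3. A global maximum exists and is stable, so (b) follows. ■

## V. SPECIAL CASES

### A. An Explicit Noise Threshold

The constants in Theorem 2 are very conservative. For square mixtures with equal kurtoses, the same lemmas give a practical threshold.

*Theorem 3:* Let $p=n$, $\rho=1$ and $\|E\|\le0.01$. Then the stable point is unique up to the order and phases of the outputs. It is a global maximum and satisfies $\operatorname{mse}_j\le E_{jj}+4(E^2)_{jj}$ for all $j$.

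*Proof:* See Appendix II. ■

For square $H$ and noise covariance $R_w\succ0$, we have $E=(I+H^HR_w^{-1}H)^{-1}$. The hypothesis is then $H^HR_w^{-1}H\succeq99I$. Thus 20 dB in the weakest direction suffices for any number of sources.

### B. Finite-Length Blind Equalization

Let $q$ independent i.i.d. sequences, with kurtoses as in Section II, pass through a $q\times q$ FIR channel of order $m$. Assume that the smallest singular value of the frequency response is at least $h>0$ at every frequency. Add white Gaussian noise of variance $\sigma^2$. Stack $L$ consecutive observation vectors, whiten them, and apply (1). This trains $qL$ symbol-spaced equalizers in parallel.

*Corollary 1:* Suppose $\sigma^2\le\delta h^2$ and $\gamma\ge6\rho$. From almost every initial point, the limit of (1) satisfies (8) for all but $K(qm)^5$ source–delay pairs. If $L>K(qm)^5$, every source sequence is therefore equalized at some output.

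*Proof:* The stacked channel $H$ has $p=qL$ rows and $n=q(L+m)$ columns. Parseval's identity gives $HH^H\succeq h^2I$. The eigenvalues of $I-CC^H$ are those of $\sigma^2(HH^H+\sigma^2I)^{-1}$, so they are at most $\delta$. Hence $d=n-p=qm$, and Theorems 1 and 2 apply. ■

No special initialization or oversampling is needed, although a single finite equalizer can be trapped at a bad optimum [11].

### C. Real Signals and Householder Reflections

The proofs of Theorems 2 and 3 use complex perturbations only to obtain (4). For real signals, both theorems therefore hold among the stable points with $S\succeq0$. Stationary points of the fixed point algorithm satisfy this condition [4, Theorem 3].

The condition cannot be omitted. Let $v=\mathbf 1/\sqrt p$ and $0<\lambda<1$, and take equal kurtoses with
$$C=I-(1-\lambda)vv^T,\qquad U=I-2vv^T.$$
Then $\Psi=I-(1+\lambda)vv^T$, and $M=\alpha I-\alpha'vv^T$ with $\alpha=1-O(1/p)$ and $\alpha'>0$. Hence $S$ is symmetric and $S\succeq\alpha\Psi$.

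A real skew-symmetric $A$ has $\|Av\|^2\le\|A\|_F^2/2$, so
$$\operatorname{Tr}(A^TSA)\ge\tfrac12\alpha(1-\lambda)\|A\|_F^2.$$
The sum in (2) is $O(1/p)\|A\|_F^2$, because $(A\Psi)_{ii}=-(1+\lambda)(Av)_iv_i$ and the off-diagonal entries of $\Psi$ are $O(1/p)$. For large $p$, the point $U$ is thus a strict local maximum, with a smaller objective value than the identity.

In real mixtures, arbitrarily weak noise can therefore turn a Householder saddle point of [4] into a trap for gradient ascent.

## VI. EXAMPLES OF ERROR PROPAGATION

Call a unitary matrix a *deflation solution* if each row locally maximizes the kurtosis magnitude of its output, strictly up to phase, among unit vectors orthogonal to the earlier rows. Say that a mixture has *type* $(T,d,\epsilon)$ if

- its kurtoses are equal, $p=Td$ and $n=p+d$;
- all but $d$ eigenvalues of $E$ are at most $\epsilon$.

*Theorem 4:* Let $0<\epsilon<1$.

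(a) There is a $d$ such that, for every $T\ge2$, some mixture of type $(T,d,\epsilon)$ has a deflation solution with $\operatorname{mse}_j\ge1-\epsilon$ for all $j$.

(b) For every $T\ge2$, there is a $d$ such that some mixture of type $(T,d,\epsilon)$ has a local maximum of $\mathcal J$ with $\operatorname{mse}_j\ge1-\epsilon$ for all $j$.

*Proof:* See Appendix III. ■

Take $\epsilon\le\delta$ in (a) and let $T$ grow. Deflation can then lose every source, while every stable point of the parallel algorithm loses a bounded number on the same mixtures. This comparison concerns worst-case local optima.

Part (b) shows that no bound linear in $d$ is possible in Theorem 2. It also shows that a small *average* Wiener error does not guarantee the recovery of even one source.

## VII. CONCLUSION

We have given a global analysis of parallel kurtosis maximization beyond the exactly unitary model. In particular,

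- every local maximum has nearly Wiener performance on all but $O(d^5)$ sources, where $d$ counts the poor directions of the Wiener receiver;
- above a dimension-free signal-to-noise ratio, square complex mixtures have no spurious local maxima;
- a sufficiently long parallel bank of finite blind equalizers succeeds from almost every initial point, under the conditions of Corollary 1;
- deflation admits no comparable bound.

The analysis assumes exact statistics and kurtoses of a common sign. For $\gamma<6\rho$, it describes the attracting stationary points but does not establish convergence from almost every start. The optimal growth in $d$, which is superlinear and at most quintic, remains open.

## APPENDIX I
## PROOF OF THEOREM 1

Write $X(U)=\gamma U+MC^H$ and $\langle A,B\rangle=\Re\operatorname{Tr}(A^HB)$. Along $\dot U=AU$, with $\Delta=A\Psi$, we have
$$\dot M_{ij}=\kappa_j\big(P_{ij}\Delta_{ij}+2\Psi_{ij}\Re\{\bar\Psi_{ij}\Delta_{ij}\}\big),\qquad\|\dot M\|_F\le3\rho\|A\|_F.$$

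*Linearization:* The matrix $X(U)(U^+)^H$ is Hermitian. At a stationary point, write $\dot U^+=A^+U$. Differentiation shows that $\gamma A+\dot M\Psi^H-(\gamma I+S)A^+$ is Hermitian. Thus, for all skew-Hermitian $B$,
$$\langle B,(\gamma I+S)A^+\rangle=\gamma\langle B,A\rangle+\langle B\Psi,\dot M\rangle.$$
Both sides are symmetric bilinear forms, and the left form is positive definite. The right quadratic form minus the left one is $Q$. If $Q$ takes a positive value, the map $A\mapsto A^+$ therefore has an eigenvalue larger than one.

*Convergence:* Let $\gamma\ge6\rho$, so that $X(U)$ is always invertible. Its polar factor maximizes $\langle X(U),\cdot\rangle$ over unitary matrices. As in [4], convexity gives
$$\mathcal J(U^+)-\mathcal J(U)\ge4\langle MC^H,U^+-U\rangle\ge2\gamma\|U^+-U\|_F^2.$$
Also, $\gamma I+S(U^+)$ differs from the Hermitian matrix $X(U)(U^+)^H$ by at most $(\gamma+3\rho)\|U^+-U\|_F$ in Frobenius norm. The Riemannian gradient at $U^+$ is therefore bounded by a constant times the step length. For a polynomial on a compact algebraic manifold, these two estimates imply convergence of the iterates to a critical point [17, Theorem 2.9].

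*Avoidance of unstable points:* Since $\|X(U)/\gamma-U\|\le1/6$, we have $\|U^+-U\|\le1/3$. If $\dot U^+=0$, then $\dot X(U^+)^H/\gamma$ is Hermitian. This matrix differs from the skew-Hermitian matrix $A$ by at most $(1/3+1/2)\|A\|_F$, which forces $A=0$.

Thus (1) has an everywhere invertible differential. For such a $C^1$ map, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus larger than one form a null set [18, Theorem 2]. ■

## APPENDIX II
## PROOF OF THEOREM 3

*Dominant entries:* Suppose $P_{ij}\ge3/4$. Lemma 2 with $t=1/4$ gives $\|b\|\le0.2$, so $P_{ij}\ge0.95$. Applying it again with $t=0.05$ gives
$$\|b\|\le1.4\,\varepsilon_j\le0.014,\qquad P_{ij}\ge0.98,\qquad\|f\|\le0.025.$$

*Intermediate entries:* Suppose some $P_{ij}$ lies in $[0.02,0.75)$, and let $m$ be the largest such value. By the preceding step, this entry is the largest in its row and column. Hence $r_i,c_j\le m$, and Lemma 1 gives
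$$(1-m)^2\le0.01/m+0.06\sqrt{1-m}.$$
On the intervals $[0.02,0.2]$, $[0.2,0.6]$ and $[0.6,0.75]$, the left side is at least $0.64$, $0.16$ and $0.0625$, respectively. The right side is at most $0.56$, $0.11$ and $0.055$. This is a contradiction.

*Diffuse outputs:* Place the entries with $P_{ij}\ge3/4$ on the diagonal, indexed by $\mathcal A$. Let $\mathcal D=\mathcal B$ be the remaining indices, and suppose this set is nonempty.

The absolute row and column sums are at most $0.025$ for the off-diagonal part of $M_{\mathcal A:}$, and at most $0.142$ for $M_{\mathcal D:}$. Since $|M_{jj}|\ge0.97$ on $\mathcal A$, these sums are at most $1.06$ for $M_{\mathcal{AA}}^{-1}$ and $0.027$ for $N$. By (10), $\|\Psi_{\mathcal{DA}}\|\le0.18$. As $\Phi$ is square, it follows that $\Phi^H\Phi\succeq0.95I$.

The bound on the sums also bounds the norm of $N$ on $\ell^4$. For $i\in\mathcal D$, (10) therefore gives
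$$\|\Psi_{i\mathcal A}\|_4\le0.027\|\Psi_{i:}\|_4+1.06\|M_{i:}\|\le0.18\|\Psi_{i:}\|_4.$$
Hence $\sum_{\mathcal D\times\mathcal B}P_{ij}^2\ge0.99\operatorname{Tr}S_0$. Taking $A=B$ in (11) and using (6), we obtain on $\mathcal D\times\mathcal B$
$$3(0.93)^2P_{ij}\le1.15\big(S_{ii}+\phi_j^HS_0\phi_j\big).$$
Multiplying by $P_{ij}$ and summing gives $2.5\operatorname{Tr}S_0\le2.3\operatorname{Tr}S_0$. This forces $\Phi=0$, a contradiction.

Every source is therefore covered by the first step, which gives the error bound. Lemma 3 gives uniqueness. ■

## APPENDIX III
## PROOF OF THEOREM 4

Put $\alpha=\min\{\epsilon/8,1/20\}$, and let $d\ge\alpha^{-6}$ be a power of two. Let $F$ be the normalized $d\times d$ Sylvester–Hadamard matrix. It satisfies $F=F^T$ and $F^2=I$, and its entries are $\pm d^{-1/2}$.

Consider a real $T\times(T+1)$ matrix $X$ with diagonal entries $\alpha_t$, superdiagonal entries $1$, strictly lower triangular part $V$, and zeros elsewhere. Let $\Psi$ have blocks $X_{ts}F^{t-s}$. Its singular values are those of $X$, each repeated $d$ times. The blocks of $M$ and $S$ are $Y_{ts}F^{t-s}$ and $(YX^T)_{ts}F^{t-s}$, respectively, where
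$$Y_{ts}=\begin{cases}X_{ts}^3,&t-s\text{ even},\\ X_{ts}^3/d,&t-s\text{ odd}.\end{cases}$$

Both constructions will have $\|X-[\,0\ \ I\,]\|\le2\alpha$. We take $C=\Psi/\|X\|$ and $U=I$. Then all but $d$ eigenvalues of $E$ are at most $8\alpha\le\epsilon$, and every entry of $C$ has squared modulus at most $\epsilon$. The optimality conditions are invariant under scaling, so we verify them for the unscaled $\Psi$.

*Part (a):* Let $\alpha_t=\alpha$ for all $t$. The first-order conditions for deflation are $S_{il}=0$ for $l>i$. They hold if $YX^T$ is lower triangular. Writing $Y=\alpha^3[\,I\ \ 0\,]+Y'$, this is the equation
$$V=-\alpha^{-3}\operatorname{low}(XY'^T),$$
where $\operatorname{low}$ extracts the strictly lower triangular part.

Measure matrices by their largest absolute row or column sum. If $V$ has norm at most $\alpha^2$, then $X$ and $Y'$ have norms at most $2$ and $2\alpha^6$. The right side then has norm at most $4\alpha^3\le\alpha^2$. Brouwer's theorem gives a solution of norm at most $4\alpha^3$, for every $T$ and with the same $d$.

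Let $\phi$ be a combination of the rows after row $i$, with a unit coefficient vector. Along $\Psi_{i:}\cos t+\phi\sin t$, the coefficient of $t^2$ in the one-unit objective is at most
$$2\Big(3\sum_jP_{ij}|\phi_j|^2-r_i\Big).$$
Here $P_{ii}=\alpha^2$, $|\phi_i|\le4\alpha^3$, $\|\phi\|\le2$, and $P_{ij}\le16\alpha^6$ for $j\ne i$. Thus
$$3\sum_jP_{ij}|\phi_j|^2\le48\alpha^8+192\alpha^6<\alpha^4\le r_i.$$
Each row is therefore a strict local maximum up to phase.

*Part (b):* Fix $T$, and let $\alpha_1=\alpha$ and $\alpha_{t+1}=\alpha_t^3$. Regard $1/d$ as a real parameter in the formula for $Y$.

At $1/d=0$, take $V_{t+1,t}=\alpha_t^6$ and all other entries of $V$ equal to zero. Then $YX^T$ is symmetric and tridiagonal, with diagonal entries $\alpha_t^4$ and off-diagonal entries $\alpha_{t+1}^3$. Diagonal scaling shows that
$$YX^T\succeq(1-2\alpha)\operatorname{diag}(\alpha_t^4).$$

At this point $Y$ has zero derivative with respect to $V$. The derivative of the symmetry equations thus multiplies $\dot V_{st}$ by $\alpha_t^3$, and is invertible. By the implicit function theorem, for all large $d$ there is a $V$ that makes $S$ symmetric, and it tends to the value above as $d\to\infty$.

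Let $A\ne0$ be skew-Hermitian with zero diagonal, and denote its blocks by $A_{ts}$. For large $d$,
$$\operatorname{Tr}(A^HSA)\ge\tfrac12\sum_{t,s}\alpha_t^4\|A_{ts}\|_F^2.$$
All entries of $\Psi$ other than the $\Psi_{ii}$ tend to zero uniformly as $d\to\infty$. Moreover, $A_{tt}$ contributes nothing to the diagonal of $A\Psi$. Up to a vanishing multiple of $\|A\|_F^2$, the sum in (2) is therefore at most
$$3\sum_t\alpha_t^2\big(\|A_{t,t-1}\|_F+\alpha_t^6\|A_{t,t+1}\|_F\big)^2\le12\alpha^2\sum_t\alpha_t^4\|A_{t,t+1}\|_F^2,$$
where blocks outside the index range are zero. Since $T$ is fixed and $12\alpha^2<1/4$, we have $Q(A)<0$ for all such $A$ once $d$ is large.

These directions complement the output phase rotations, under which $\mathcal J$ is invariant. Hence $U=I$ is a local maximum. ■

## REFERENCES

[1] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Process.*, vol. 45, pp. 59–83, 1995.

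[2] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Comput.*, vol. 9, pp. 1483–1492, 1997.

[3] E. Oja and Z. Yuan, "The FastICA algorithm revisited: Convergence analysis," *IEEE Trans. Neural Netw.*, vol. 17, pp. 1370–1381, 2006.

[4] A. T. Erdogan, "On the convergence of ICA algorithms with symmetric orthogonalization," *IEEE Trans. Signal Process.*, vol. 57, no. 6, 2009.

[5] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma, "Complete dictionary learning via ℓ⁴-norm maximization over the orthogonal group," *J. Mach. Learn. Res.*, vol. 21, no. 165, 2020.

[6] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (blog), Dec. 2024, modified Jul. 2026.

[7] D. Jin, "Local maxima of the entrywise ℓ₄ norm on the orthogonal group," arXiv:2607.12431, 2026.

[8] P. Regalia and M. Mboup, "Undermodeled equalization: A characterization of stationary points for a family of blind criteria," *IEEE Trans. Signal Process.*, vol. 47, pp. 760–770, 1999.

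[9] H. H. Zeng, L. Tong, and C. R. Johnson, Jr., "Relationships between the constant modulus and Wiener receivers," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[10] P. Schniter and C. R. Johnson, Jr., "Bounds for the MSE performance of constant modulus estimators," *IEEE Trans. Inf. Theory*, vol. 46, no. 7, 2000.

[11] Z. Ding, R. A. Kennedy, B. D. O. Anderson, and C. R. Johnson, Jr., "Ill-convergence of Godard blind equalizers in data communication systems," *IEEE Trans. Commun.*, vol. 39, no. 9, 1991.

[12] Q. Qu, Y. Zhai, X. Li, Y. Zhang, and Z. Zhu, "Analysis of the optimization landscapes for overcomplete representation learning," arXiv:1912.02427, 2019.

[13] S. Arora, R. Ge, A. Moitra, and S. Sachdeva, "Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders," in *Proc. NIPS*, 2012.

[14] M. Belkin, L. Rademacher, and J. Voss, "Blind signal separation in the presence of Gaussian noise," in *Proc. COLT*, 2013.

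[15] R.-C. Li, "New perturbation bounds for the unitary polar factor," *SIAM J. Matrix Anal. Appl.*, vol. 16, pp. 327–332, 1995.

[16] C. A. McCarthy, "$c_p$," *Israel J. Math.*, vol. 5, pp. 249–271, 1967.

[17] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[18] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, pp. 311–337, 2019.
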